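# Occam's Razor for an Infinite Set of State Representations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner interacts with an unknown environment without resets. It is given a countably infinite set of state-representation functions, one of which induces a finite communicating MDP. Published regret bounds for this problem grow at least polynomially with the position of that model in the set, and hence exponentially with its description length $\mathbf{CL}$. We give an algorithm with regret $\tilde O\big(C(\mathbf{CL}+S)\sqrt T\big)$, where $C=D^2(SA/\sigma)^{O(K)}$ depends only on the induced MDP. Here $S$, $A$ and $D$ are its numbers of states and actions and its diameter, $K$ is the number of rounds of partition refinement needed to minimize it, and $\sigma$ is the smallest gap met in these rounds. The learner needs no knowledge of the MDP, and $K=1$ whenever the states have distinct mean rewards. We also show that a factor $\sigma^{-\Omega(K)}$ is unavoidable. Moreover, for description lengths up to about $T^{1/4}$, the linear dependence on $\mathbf{CL}$ is optimal up to logarithmic factors among algorithms with regret $\tilde O(\sqrt T)$ for short models. The algorithm is not computationally efficient.

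## 1 Introduction

**Motivation.** An agent in a non-Markovian environment has to decide which features of the past to treat as its state. Nguyen, Maillard, Ryabko and Ortner [NMRO13] let the agent choose from a countably infinite set of *models*, that is, maps from histories to states. If the $j$-th model is Markov, their IBLB algorithm has regret of order $T^{2/3}+2^{\sqrt j}$. The second term is the cost of waiting until the model is considered. They propose to favor models with short descriptions, and they ask whether the waiting time can be bounded through characteristics of the induced MDP.

This question decides whether natural infinite sets are of any use. Among all finite automata, one with $S$ states typically has an index exponential in $S$, so even a bound polynomial in $j$ is exponential in $S$. In supervised learning the price of a hypothesis is its description length, about $\log j$. The obstacle in reinforcement learning is that each model speaks about its own states. There is no common label on which all models can be scored, and existing algorithms try them one at a time.

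We show that common labels can be manufactured. States are first told apart by their mean rewards, then by where they lead among the groups already found, and so on. Each stage is a prediction problem on which all models are scored at once.

**Contributions.** We assume throughout that the set contains an exactly Markov model whose MDP is finite and communicating. Nothing is assumed about the other models.

1. The algorithm PRO has regret of order $\sqrt T$ and linear in the description length of the Markov model (Theorem 1). The remaining factor depends only on the induced MDP and is exponential only in its refinement depth $K$. For a finite set $\Phi$ the dependence becomes $\sqrt{T\log|\Phi|}$.
2. If the mean rewards of the MDP are drawn with bounded densities, the bound is with high probability polynomial in all parameters (Corollary 1).
3. A factor $\sigma^{-(K-1)/2}$ is necessary, as is $\sqrt{T\log|\Phi|}$ up to logarithmic factors (Theorem 2).
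4. For infinite sets the description length cannot in general be moved under the square root (Theorem 3).

**Related work.** The setting is due to [MMR11]. For finite sets, regret of order $\sqrt T$ is obtained in [MNOR13, OMR14, OPL+19], always with polynomial dependence on $|\Phi|$. Whether $\log|\Phi|$ is possible is asked in [MNOR13]. These bounds do not involve $K$ or $\sigma$ and can be better than ours for small sets. General model selection methods [PDGB20, MW24] also pay polynomially for the number of candidates. Modi et al. [MJTS20] show that no bound can be logarithmic in $|\Phi|$ and polynomial in the size of the MDP. Theorem 1 locates the exponential cost in the depth $K$.

Logarithmic dependence on a class of decoders is known for episodic problems in which observations are emitted by latent states [DKJ+19, EJKM22, AFJ+24]. Here observations may depend on the whole history. The work [RLD22] learns automata from episodes under a distinguishability condition, while [HDM13, JKS15] select among abstractions from given data.

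We borrow several tools:

- partition refinement for MDPs [GDG03], and hashing of its classes [SSL+11];
- randomly shifted rounding [ILPS22], and random probing as in apple tasting [HLL00];
- optimistic control [JOA10, BT09] with confidence intervals enlarged against corruption [LSSS21].

Our outer loop combines the reward test of [MMR11] with equal regret budgets, in the spirit of [PDGB20]. Theorem 3 is analogous to the trade-off of [MZ21] for contextual bandits, and its proof uses the idea that bounded independence plus noise looks random [HLV18].

## 2 Preliminaries

**Agent-environment setup.** At step $t$ the agent sees the history $h_t$ of observations, actions and rewards. It chooses one of $A\ge2$ actions $a_t$, and receives a reward $r_t\in[0,1]$ and a new observation. The observation space is arbitrary.

**State representation functions (models).** A model $\phi$ is a measurable map from histories to a set of $S_\phi<\infty$ states. It is *Markov* if the law of $(r_t,\phi(h_{t+1}))$, given the whole history $h_t$ and the action $a_t$, depends only on $\phi(h_t)$ and $a_t$. We require the resulting MDP to be communicating. We write $r(s,a)$ and $p(\cdot|s,a)$ for its mean rewards and transition probabilities, $D\geq 1$ for its diameter, $\rho^\star$ for its optimal average reward, and $S=S_\phi$.

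**Depth and separation.** Let $\mathcal P_0$ be the partition of the states with a single cell. The *level-$k$ profile* of a state $s$ is the vector with entries $r(s,a)$ and $p(C|s,a)$, for all actions $a$ and cells $C\in\mathcal P_{k-1}$. The partition $\mathcal P_k$ groups the states with equal level-$k$ profiles. By induction it refines $\mathcal P_{k-1}$.

The *depth* $K$ is the least $k\ge1$ with $\mathcal P_{k+1}=\mathcal P_k$, so $K\le S$. The *separation* $\sigma$ is the least nonzero sup-norm distance between two profiles of the same level $k\le K$. If there is none, we set $\sigma=1$. Thus $\sigma>0$ for every finite MDP, and these definitions add no assumption.

There is a function $v^\star$ with values in $[0,D]$ such that
$$\rho^\star+v^\star(s)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'|s,a)v^\star(s')\Big\}.\tag{1}$$
It is obtained as a limit of normalized discounted value functions, whose span is at most $D$ [Put94, JOA10]. Value iteration preserves the property of being constant on the cells of $\mathcal P_K$, so we may take $v^\star$ constant on these cells.

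### 2.1 Problem description

The learner is given a countable set $\Phi$ of models and code lengths with $\sum_{\phi}2^{-\mathbf{CL}(\phi)}\le1$. Any enumeration allows $\mathbf{CL}(\phi_j)\le2\log_2j+1$. The regret with respect to a Markov model $\phi$ is
$$\Delta(\phi,T):=T\rho^\star-\sum_{t=1}^Tr_t .$$
The letters $c$ and $c_0$ denote positive absolute constants, and $c$ may change from line to line.

## 3 Algorithms

PRO (Probe, Refine, Optimize) is built from *trials*. A trial consists of a decoder and a controller. It has parameters $(\kappa,n,H,\gamma)$, a horizon $T$ and a budget $\beta$. The parameters $\kappa$ and $H$ are guesses for $K$ and $D$, while $n$ is a resolution and $\gamma$ a probing rate. We put $L:=\log_2(2T)$.

### 3.1 The decoder

**Hashing.** Labels are elements of $\mathcal Y:=\{0,\dots,n\}$. At the start of a trial, draw independent uniform variables $\xi_k(a),\zeta_k(a,y),\theta_k\in[0,1)$ for all $k\le\kappa$, actions $a$ and labels $y$. Define a score and a rounding map by
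$$\psi_k(a,r,y):=\tfrac12\big(\xi_k(a)\,r+\zeta_k(a,y)\big),\qquad R_k(m):=\lfloor nm+\theta_k\rfloor .$$

**Forecasters.** An *expert* is a pair $(\phi,g)$, where $\phi\in\Phi$ and $g$ maps the states of $\phi$ to $\{0,\frac1T,\dots,1\}$. It predicts $g(\phi(h))$ and has initial weight $2^{-\mathbf{CL}(\phi)}(T+1)^{-S_\phi}$.

Each level $k\le\kappa$ keeps its own copy of the weights. Its forecast $\hat m_k(h)$ is the weighted average of the predictions, and its label is $R_k(\hat m_k(h))$. *Training* level $k$ on $(h,Y)$ multiplies each weight by $\exp\big(-\frac12(g(\phi(h))-Y)^2\big)$.

**Probes.** Every step that does not continue a probe is a *decision time*. At a decision time $t$ the decoder outputs the label $\hat y_t$ of level $\kappa$. Then, with probability $1-\gamma$, the step is *regular* and the controller chooses the action. Otherwise a *probe* begins, consisting of $\kappa$ uniformly random actions.

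The steps of a probe are assigned to the levels $\kappa,\kappa-1,\dots,1$, in this order. After the probe, each level $k$ is trained on
$$\big(h_u,\ \psi_k(a_u,r_u,y')\big),$$
where $u$ is its step. Here $y'$ is the label that level $k-1$ gave to $h_{u+1}$ before being trained on this probe, and $y'=0$ for $k=1$.

### 3.2 The controller

The controller treats the labels as states and uses only regular steps. Put
$$Z:=(n+1)A,\qquad \iota:=n+\ln(ZT)+3,\qquad E:=\frac{\beta}{60HZL}.$$
It works in periods. At the start of a period, let $N(y,a)$ be the number of earlier regular steps with $(\hat y_t,a_t)=(y,a)$. For $v\in[0,H]^{\mathcal Y}$, let $\hat U(y,a;v)$ be the average of $r_t+v(\hat y_{t+1})$ over these steps. If there are none, set $N(y,a):=1$ and $\hat U(y,a;v):=0$. Define
$$B(y,a):=(H+1)\Big(\sqrt{\iota/N(y,a)}+2E/N(y,a)\Big).$$
The controller chooses $v\in[0,H]^{\mathcal Y}$ to maximize
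$$\min_y\max_a\big\{\hat U(y,a;v)+B(y,a)-v(y)\big\},\tag{2}$$
and plays a maximizing action at each label. As in UCRL2, the period ends when some pair $(y,a)$ has been visited $N(y,a)$ times within it.

### 3.3 The PRO algorithm

PRO searches for a target reward $\rho$ that some trial can sustain. The *deficit* of a stretch of time is the sum of $\rho-r_t$ over it.

> **Algorithm 1: PRO**
>
> **Require:** $\Phi$ with code lengths, confidence $\delta\in(0,1)$, scale $\lambda\ge1$.
>
> **For** episodes $e=1,2,\dots$, where episode $e$ has $2^{e-1}$ steps:
>
> 1. Set $T:=2^e$, $\beta:=\sqrt{\lambda T}$, $I:=\lceil\log_2(T^2/\delta)\rceil$, $b:=L^4I\lceil\beta+1\rceil$, $u:=1$ and $x:=1$.
> 2. List the $L^4$ tuples $(\kappa,n,H,\gamma)$ with $\kappa\in\{1,\dots,L\}$ and $n,H,1/\gamma\in\{1,2,4,\dots,T\}$, each of them $I$ times.
> 3. Until the episode ends, repeat the following *run*.
>    - Set $\rho:=u-x$.
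>    - Go through the list. For each entry start a fresh trial, and abort it as soon as its deficit exceeds $\beta$.
>    - If all entries are aborted within $2b/x$ steps, the run *fails*. Set $u:=\rho$ and $x:=2x$.
>    - Otherwise the run is *completed* after $2b/x$ steps. Set $x:=x/2$.

Models with $\mathbf{CL}(\phi)>T$ may be left out of an episode, since the bound below is trivial for them. Even so, the forecasters consult exponentially many models.

## 4 Performance bounds

**Theorem 1.** *Let $\phi\in\Phi$ be a Markov model whose MDP is communicating, with $S$ states, diameter $D$, depth $K$ and separation $\sigma$. Put $W:=2^{11}K^2S^3A/\sigma$. With probability at least $1-\delta$, for all $T\ge1$ the regret of PRO satisfies*
$$\Delta(\phi,T)\le c\,\log^6\!\Big(\frac{4T}\delta\Big)\Big(\sqrt{\lambda T}+D^2W^{2K+2}\big(\mathbf{CL}(\phi)+S\big)\sqrt{T/\lambda}\Big).$$

**Remark.** The choice $\lambda=1$ gives the bound in the abstract. For a finite set with at least two models, equal code lengths and $\lambda=\log_2|\Phi|$ give $\tilde O\big(D^2W^{2K+2}S\sqrt{T\log|\Phi|}\big)$. If $S,D,K,\sigma$ are known as well, tuning $\lambda$ gives $\tilde O\big(DW^{K+1}\sqrt{(\log|\Phi|+S)T}\big)$.

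**Model generation.** Suppose, as in [NMRO13], that models come from a source which produces a Markov model with probability at least $\alpha$ at each draw. With probability at least $1-\delta$, the first Markov model has index at most $\lceil\ln(1/\delta)/\alpha\rceil$. Theorem 1 applies to it with a code length that is logarithmic in $1/\alpha$.

**Finite automata.** Let the observation set $\mathcal O$ be finite, and let $\Phi$ contain all finite automata reading actions and observations. An automaton with $S$ states has code length $O(SA|\mathcal O|\log 2S)$. For bounded depth, the regret is therefore polynomial in the size of the automaton, $D$ and $1/\sigma$.

Bounded depth is the typical case.

**Corollary 1.** *Suppose that the mean rewards $r(s,a)$ of the Markov model are drawn independently, with densities at most $q$. With probability at least $1-2\delta$, PRO with $\lambda=1$ has regret*
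$$\tilde O\big(D^2(qS^5A/\delta)^4(\mathbf{CL}(\phi)+S)\sqrt T\big).$$

*Proof.* Fix an action. Two states have mean rewards within $\delta/(qS^2)$ of each other with probability at most $2\delta/S^2$. So, with probability at least $1-\delta$, we have $K=1$ and $\sigma\ge\delta/(qS^2)$. Apply Theorem 1. □

The next result shows that depth and separation must enter the bound.

**Theorem 2.** *Let $d,\ell\ge1$, $n\ge2$ and $T\ge10^4\ell d^2n^{d+1}$ be integers. There are an MDP with $S=2d$, $A=5$, $D\le2d$, $K\le d$ and $\sigma\ge1/n$, and a set of at most $T^\ell$ models, with the following property. For every learner there is an environment in which one of the models is Markov, induces this MDP, and satisfies*
$$\mathbb E\,\Delta(\phi,T)\ge c\sqrt{n^{d-1}\ell\,T}.$$

Since $\ell\ge\log|\Phi|/\log T$, this is a lower bound of order $\sigma^{-(K-1)/2}\sqrt{T\log|\Phi|}$, up to a logarithmic factor. Taking $\ell=1$ and $n$ of order $T^{1/(d+1)}$ gives regret of order $T^{d/(d+1)}$. Thus no bound of order $\sqrt T$ that is polynomial in $\log|\Phi|$ can depend on the MDP through $S$, $A$ and $D$ alone.

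**Theorem 3.** *Let $T,R,k$ be positive integers, with $k$ even, $k\le\sqrt R$ and $kT\ge10^6R^2$. There are a model $\phi_0$ and $2^{k\lceil\log_2T\rceil}$ further models, each Markov in an associated environment with $S=A=2$, $D\le4$, $K=1$ and $\sigma=\frac12$, with the following property. A learner whose expected regret after $T$ steps is at most $R$ in the environment of $\phi_0$ has expected regret at least $c\,kT/R$ in one of the others.*

Give $\phi_0$ one bit, and give the other models $k\lceil\log_2T\rceil+1$ bits. Regret $\tilde O(\sqrt T)$ for $\phi_0$ then forces regret $\tilde\Omega(\mathbf{CL}(\phi)\sqrt T)$ for some other $\phi$, for $k$ ranging from a power of $\log T$ to $T^{1/4}$. The model $\phi_0$ is the same in all these constructions. Those with $T$ and $R$ powers of two can therefore be merged into one infinite set, at a logarithmic cost in code length.

## 5 Proof of Theorem 1

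**Overview.** We first show that hashing gives each cell of $\mathcal P_K$ its own label, and that the decoder rarely outputs a wrong label. We then bound the regret of the controller in the presence of these errors. Finally, we show that the search over targets loses little against the best trial.

Until the last paragraph of this section, $T$ is the parameter of a fixed episode. Write $s_t:=\phi(h_t)$. Consider a trial started after an arbitrary history, with $\kappa=K$ and with $n$ and $H$ the least powers of two such that $n\ge32KS^2A/\sigma$ and $H\ge D$. Put
$$\mu:=\frac1{32KSn}\ge\frac1W,\qquad \Lambda:=\mathbf{CL}(\phi)+SL .$$
In the analysis we let the trial continue even if PRO stops it.

### 5.1 Performance guarantee for the decoder

Define *true labels* by $y_0(s):=0$ and
$$m_k(s):=\frac1A\sum_a\sum_{s'}p(s'|s,a)\,\psi_k\big(a,r(s,a),y_{k-1}(s')\big),\qquad y_k(s):=R_k(m_k(s)).$$
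Call the hash variables *good* if, for every $k\le K$:

- the level sets of $y_k$ are the cells of $\mathcal P_k$;
- for every $s$, the map $R_k$ is constant on the open interval of radius $\mu$ around $m_k(s)$.

**Lemma 1.** *The hash variables are good with probability at least $7/8$.*

*Proof.* Condition on the levels below $k$, and suppose that $y_{k-1}$ induces $\mathcal P_{k-1}$. Then $m_k(s)$ is a function of the level-$k$ profile of $s$, so $y_k$ is constant on the cells of $\mathcal P_k$.

Let $s$ and $s'$ lie in different cells. The difference $m_k(s)-m_k(s')$ is a linear form in the variables $\xi_k$ and $\zeta_k$, and one of its coefficients has absolute value at least $\sigma/(2A)$. Hence the difference is smaller than $1/n$ in absolute value with probability at most $4A/(n\sigma)$. Otherwise the two labels differ.

Further, $nm_k(s)+\theta_k$ lies within $n\mu$ of an integer with probability $2n\mu$. Summing over levels, pairs and states bounds the failure probability by
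$$\frac{2KS^2A}{n\sigma}+2KSn\mu\le\frac18. \qquad\square$$

**Lemma 2.** *Fix good hash variables. Whatever the controller does, the expected number of times $t$ among the first $T$ decision times with $\hat y_t\ne y_K(s_t)$ is at most $8\Lambda\mu^{-2K}/\gamma$.*

*Proof.* Consider the probes begun at these decision times. Let $e_k$ be the expected number of them in which level $k$ gives a wrong label at its own step, and let $e_0:=0$.

Fix $k$. At a step $u$ assigned to level $k$, let $\hat m$ be the forecast, $Y$ the training target, and $m:=m_k(s_u)$. The square loss on $[0,1]$ is $\frac12$-exp-concave. The total loss of the weighted average therefore exceeds that of an expert with initial weight $w$ by at most $2\ln(1/w)$, on every sequence [CBL06, Section 3.3]. Choose the expert $(\phi,g)$ with $|g-m_k|\le1/T$. There are at most $T$ training steps, so
$$\sum\big[(\hat m-m)^2+2(\hat m-m)(m-Y)\big]=\sum\big[(\hat m-Y)^2-(m-Y)^2\big]\le2\Lambda+2\le4\Lambda .$$

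Let $Y^\star:=\psi_k(a_u,r_u,y_{k-1}(s_{u+1}))$. The action $a_u$ is uniform, $\phi$ is Markov, and $\psi_k$ is affine in the reward. Hence $Y^\star$ has conditional mean $m$ given the past, and $(\hat m-m)(m-Y^\star)$ has mean zero. Moreover, $Y=Y^\star$ unless level $k-1$ errs in the same probe, and always $|Y-Y^\star|\le\frac12$. It follows that
$$\mathbb E\sum(\hat m-m)^2\le4\Lambda+e_{k-1}.$$

A wrong label requires $|\hat m-m|\ge\mu$. Thus $e_k\le\mu^{-2}(4\Lambda+e_{k-1})$, which gives $e_K\le8\Lambda\mu^{-2K}$.

Finally, $\hat y_t$ is fixed before the coin that starts a probe is tossed. The expected number of errors at decision times is therefore $e_K/\gamma$. □

No prediction of a wrong model is assumed to be meaningful in this argument. Only the comparison with the single expert $(\phi,g)$ is used.

### 5.2 Regret analysis of a trial

Let
$$\varepsilon:=c_0D^2W^{2K+2}L\Lambda/\beta,$$
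where $c_0$ is a sufficiently large absolute constant.

**Lemma 3.** *Suppose that $\beta\le T$ and $\varepsilon<1$. Then the list of PRO contains a tuple whose trial, started after any history, has the following property with probability at least $1/2$. For all $t\le T/2$, its regret over its first $t$ steps is at most $\beta+\varepsilon t$.*

*Proof.* **Parameters.** Take $\kappa,n,H$ as above. Let $\gamma$ be the least power of two that is at least
$$\gamma_0:=64\Lambda\mu^{-2K}/E=3840\,HZL\Lambda\mu^{-2K}/\beta .$$
Since $KZ\le W^2$ and $H\le2D$, we have $1/T\le\gamma_0\le\varepsilon<1$. In particular $E\ge1$. The assumptions also give $D<T$ and $W^K<T$. So the tuple is in the list.

By Lemmas 1 and 2 and Markov's inequality, with probability at least $3/4$ the hash variables are good and at most $E$ labels are wrong at the first $T$ decision times.

**Confidence intervals.** Fix good hash variables and abbreviate $z_t:=y_K(s_t)$. For a label $y=y_K(s)$, define
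$$U(y,a;v):=r(s,a)+\sum_{s'}p(s'|s,a)\,v(y_K(s')).$$
This does not depend on the choice of $s$, because $\mathcal P_{K+1}=\mathcal P_K$. For a label that belongs to no state, put $U(y,a;v):=H+1$.

The variables
$$X_t(v):=r_t+v(z_{t+1})-U(z_t,a_t;v)$$
are martingale differences, each with a conditional range of length at most $H+1$. At a regular step,
$$\big|r_t+v(\hat y_{t+1})-U(\hat y_t,a_t;v)-X_t(v)\big|\le(H+1)\big(\mathbb I\{\hat y_t\ne z_t\}+\mathbb I\{\hat y_{t+1}\ne z_{t+1}\}\big).\tag{3}$$
If at most $E$ labels are wrong, the right-hand sides sum to at most $2(H+1)E$.

Apply the Azuma–Hoeffding inequality to the first $N$ regular steps with $(\hat y_t,a_t)=(y,a)$. The sum of the $X_t(v)$ over these steps exceeds $(H+1)\sqrt{N\iota}$ in absolute value with probability at most $2e^{-2\iota}$. The sum is affine in $v$, so it suffices to consider the $2^{n+1}$ vertices of $[0,H]^{\mathcal Y}$. A union bound over vertices, pairs and $N\le T$ has total probability below $0.01$. Outside this event, (3) shows that in every period
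$$|\hat U(y,a;v)-U(y,a;v)|\le B(y,a)\quad\text{for all }y,a,v.\tag{4}$$

We use two more events. First, let $v_u$ be the function in use at step $u$. Except with probability $0.01$, for all $t\le T$ the sum of $-X_u(v_u)$ over the regular steps among the first $t$ steps is at most $(H+1)\sqrt{t\iota}$.

Second, let $P_t$ be the number of probes begun in the first $t$ steps. The process $\exp(P_t-2\gamma t)$ is a supermartingale. So, except with probability $e^{-3}$, we have $P_t\le2\gamma t+3$ for all $t$.

All the events above hold together with probability more than $1/2$. Assume that they do.

**Optimism.** View $v^\star$ as a function of the labels, equal to zero on unused labels. By (1) and (4), it makes (2) at least $\rho^\star$. The function $v$ chosen by the controller does at least as well. Using (4) again, at every regular step
$$\rho^\star\le U(\hat y_t,a_t;v)+2B(\hat y_t,a_t)-v(\hat y_t).$$
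Hence $\rho^\star-r_t$ is at most
$$v(\hat y_{t+1})-v(\hat y_t)-X_t(v)+2B(\hat y_t,a_t),$$
plus the right-hand side of (3).

**Summing up.** There are at most $ZL+1$ periods. The differences of $v$ telescope between probes and changes of period, and so contribute at most $H(P_t+ZL+1)$.

At the $i$-th visit to a pair we have $N(y,a)\ge i/2$. Over the first $t$ steps, the terms $N^{-1/2}$ thus sum to at most $2\sqrt{2Zt}$, and the terms $N^{-1}$ to at most $2ZL$.

Each probe costs at most $K$. Using $H+1\le2H$, $E\geq1$ and $K\le Z$, the regret over $t$ steps is at most
$$2(K+H)\gamma t+14H\sqrt{Z\iota t}+28HZLE .$$
The last term is below $\beta/2$. The middle term is at most $\beta/2+98H^2Z\iota t/\beta$. Finally, $\gamma\le2\gamma_0$, $KZ\le W^2$ and $Z\iota\le W^3L$ give
$$2(K+H)\gamma+98H^2Z\iota/\beta\le\varepsilon$$
when $c_0$ is large enough. □

### 5.3 The search over targets

The next lemma is deterministic.

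**Lemma 4.** *Let $\rho^\circ\le1$, and suppose that no run of the episode with target $\rho\le\rho^\circ$ fails. Then the sum of $\rho^\circ-r_t$ over any initial part of the episode is at most $19bL$.*

*Proof.* The deficit of a trial never exceeds $\beta+1$, so that of a run never exceeds $b$. The quantity $\Gamma:=u-\rho^\circ$ is nonincreasing, and by assumption it stays nonnegative.

Call the sum of $\rho^\circ-r_t$ over a run its *cost*. A run of $t\le2b/x$ steps costs at most $b+(x-\Gamma)t$. Therefore:

- every run costs at most $3b$;
- a failed run costs at most $b$, since its target exceeds $\rho^\circ$;
- a completed run with $\Gamma\ge2x$ costs at most $-b$.

A run can fail only if $\rho>0$, which forces $x\le\frac12$. So $x$ never exceeds its initial value $1$, and there are at most as many failed runs as completed ones. Charge each failed run to a different completed run. A completed run then costs at most $0$ if $\Gamma\ge2x$, and at most $4b$ otherwise.

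Fix a value of $x$. Between two completed runs with this value there is a failed run with value $x/2$, which lowers $\Gamma$ by $x/2$. Once $\Gamma<2x$, this can happen at most three more times. So at most four runs with this value are completed while $\Gamma<2x$.

A completed run has $2b/x\le T$, which leaves at most $L$ values of $x$. Adding the unfinished run gives a total of at most $16bL+3b\le19bL$. □

### 5.4 Summary

We claim that, with probability at least $1-\delta/T$, the regret over any initial part of the episode is at most
$$19bL+\varepsilon T.\tag{5}$$
This is trivial if $\beta>T$ or $\varepsilon\ge1$. Otherwise put $\rho^\circ:=\rho^\star-\varepsilon$ and consider a run with target $\rho\le\rho^\circ$. By Lemma 3, each of the $I$ trials with the right tuple is aborted with conditional probability at most $1/2$. The run thus fails with probability at most $2^{-I}\le\delta/T^2$. An episode has at most $T$ runs, so a union bound and Lemma 4 give (5).

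The probabilities $\delta/2^e$ sum to $\delta$. Now let $T$ be the horizon in Theorem 1. The episodes begun by then have $2^e\le2T$, and their values of $L$ and $I$ are at most $c\log(4T/\delta)$. Up to these logarithms, both terms of (5) grow like $2^{e/2}$. Summing over the episodes proves the theorem. □

## 6 Proofs of the lower bounds

### 6.1 Proof of Theorem 2

Put $T':=\lfloor T/\ell\rfloor$, $m:=\lfloor\sqrt{T'/n^{d-1}}\rfloor$ and $N:=mn^{d-1}$. Then $m\ge100dn$ and $N\le T'/m$.

**The MDP.** The states are $\mathrm{hit}_k$ and $\mathrm{miss}_k$ for $1\le k\le d$. We also call $\mathrm{miss}_1$ *lost*. A *draw at level $k$* leads to $\mathrm{hit}_k$ with probability $1/m$ if $k=1$, and with probability $1/n$ if $k\ge2$. Otherwise it leads to $\mathrm{miss}_k$.

| Action | Reward | Next state |
|---|---|---|
| new | $1/2$ | draw at level 1 |
| retry | $1/2$ | from $\mathrm{hit}_k$ or $\mathrm{miss}_k$ with $k\ge2$, draw at level $k$; otherwise lost |
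| keep | $1/2$ | from $\mathrm{hit}_k$ with $k<d$, draw at level $k+1$; otherwise lost |
| open | $1$ in $\mathrm{hit}_d$, otherwise $0$ | lost |
| jump | $0$ | uniform over all states |

Jumping shows that $D\le2d$. Only the transitions under retry and keep depend on the state, and their probabilities are multiples of $1/n$. Mean rewards of two states differ by $0$ or $1$. Hence $\sigma\ge1/n$.

Level 1 isolates $\mathrm{hit}_d$. Once $\mathrm{hit}_k$ is isolated, with $k\ge2$, the next level isolates $\mathrm{hit}_{k-1}$ and $\mathrm{miss}_k$. So $K\le d$.

Reaching $\mathrm{hit}_d$ by draws and then opening takes $m+(d-1)n+1\le2m$ steps on average. It follows that $\rho^\star\ge\frac12+\frac1{4m}$.

**The environments.** Split time into $\ell$ windows of at least $T'$ steps each. Every window has a secret $w\in[m]\times[n]^{d-1}$. The environment displays a word, initially empty, together with the window in which the word was begun.

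- The action new starts a word with a uniform letter from $[m]$.
- The action keep appends a uniform letter from $[n]$ to a nonempty word shorter than $d$.
- The action retry redraws the last letter of a word of length at least 2.
- In all other cases the word is erased.

After a jump, the environment instead simulates the MDP and announces its state, until the next new or open.

There is one model for each list of $\ell$ secrets, so at most $N^\ell\le T^\ell$ in all. A model returns the announced state if there is one. Otherwise it compares the word, of length $k$, with the secret of the window in which it was begun. It returns $\mathrm{hit}_k$ if all letters agree, $\mathrm{miss}_k$ if only the last differs, and lost in all other cases, including the empty word. Rewards follow the table for the true list of secrets. The corresponding model is then Markov and induces the MDP above.

**Regret.** Draw the secrets independently and uniformly, and fix a window. Call opening a word begun in this window a *guess*. The secret of the window affects what the learner sees only through the rewards of guesses. So, with probability at least $1/2$, none of the first $\lfloor N/2\rfloor$ guesses succeeds.

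Stop at the first success, at guess number $\lfloor N/2\rfloor$, or at the end of the window, whichever comes first. Let $\tau$ be the number of steps until then, and $F$ the number of failed guesses.

Each jump loses $\frac12$ against the reward $\frac12$ and permits at most one rewarded opening. At most one further rewarded opening is carried over from the previous window, and at most one guess succeeds. The regret up to the stop is therefore at least
$$\frac{\tau}{4m}+\frac F2-1 .$$
If no guess has succeeded, then $\tau\ge T'$ or $F=\lfloor N/2\rfloor$, and this is at least $N/6-1$.

By (1), the expected regret in the rest of the window is at least $-D$. Each window thus contributes at least $N/12-1-2d\ge N/24$ in expectation. The total is at least $\ell N/24\ge c\sqrt{n^{d-1}\ell T}$, and some list of secrets attains this average. □

### 6.2 Proof of Theorem 3

**The environments.** Put $n:=8R$, and let $f$ be the power of two in $\big(\frac k{200n},\frac k{100n}\big]$. Then $fT\ge78n$. Let $\mathbb F$ be the field with $2^{\lceil\log_2T\rceil}$ elements, and identify the steps $1,\dots,T$ with distinct elements of it. Fix a set $G\subset\mathbb F$ with $|G|=f|\mathbb F|$.

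The observation at step $t$ is a fair bit $b_t$ and a uniform element $c_t\in\mathbb F$, independent of each other and of the past. The model $\phi_0$ returns $b_t$. For each polynomial $g$ of degree less than $k$ over $\mathbb F$, the model $\phi_g$ returns $\max(b_t,z_t)$, where $z_t:=\mathbb I\{g(t)+c_t\in G\}$.

The action *skip* pays $\frac12$. The action *taste* pays a Bernoulli reward, with mean $\frac34$ if the true model returns 1 and mean $\frac14$ otherwise. Under every model the states are i.i.d., so the true model is Markov with the stated parameters. The expected regret is $\frac14$ times the expected number of suboptimal actions.

Call tasting at a step with $b_t=0$ *risky*. Let $\mathcal E$ be the event that at most $n$ of the first $T$ steps are risky. Let $P_0$ be the law of the interaction when $\phi_0$ is true. Markov's inequality gives $P_0(\mathcal E)\ge\frac12$.

**An intermediate law.** Let $P'$ be defined like $P_0$, except that risky steps have mean reward $\frac14+\frac f2$. The event $\mathcal E$ is decided before more than $n$ risky rewards are seen. Up to that point, the Kullback–Leibler divergence between the two laws is at most $\frac43nf^2<10^{-4}$. By Pinsker's inequality, $P'(\mathcal E)\ge0.49$.

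**The mixture.** Let $\bar P$ be the law of the interaction when $\phi_g$ is true for a uniformly random $g$. Fix a transcript in $\mathcal E$. Its likelihood ratio against $P_0$ is $\mathbb E_g\,e^{V}$, where
$$V:=\ln3\sum_{t\text{ risky}}(2r_t-1)\,z_t .$$
For fixed observations, the $z_t$ are $k$-wise independent Bernoulli variables with mean $f$. Let $V'$ be the same sum with fully independent variables. Then $\mathbb E\,e^{V'}$ is the likelihood ratio of $P'$ against $P_0$, and it is at least $e^{-2fn}$ by Jensen's inequality.

Let $Q$ be the Taylor polynomial of the exponential function of degree $k-1$. Since $k$ is even, for all real $x$ we have
$$0\le e^x-Q(x)\le\frac{|x|^ke^{|x|}}{k!}\le2^{-k}e^{3|x|}.$$
Also $\mathbb E\,Q(V)=\mathbb E\,Q(V')$ and $\mathbb E\,e^{3|V'|}\le(1+26f)^n$. Using $fn\le k/100$ and $k\ge2$, we obtain
$$\mathbb E\,e^{V}\ge\mathbb E\,e^{V'}-2^{-k}e^{26fn}\ge\tfrac12\,\mathbb E\,e^{V'}.$$
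Hence $\bar P(\mathcal E)\ge0.24$.

The number of steps with $b_t=0$ and $z_t=1$ is binomial with mean $fT/2$. It exceeds $fT/4$ with probability at least $0.99$. If this happens and $\mathcal E$ holds, the learner skips at least $fT/4-n\ge fT/8$ steps at which tasting is optimal. The expected regret under $\bar P$ is therefore at least $0.23\,fT/32\ge c\,kT/R$, and some $g$ attains this average. □

## 7 Outlook

The exponent of $1/\sigma$ is $K+1$ in the tuned upper bound and $(K-1)/2$ in the lower bound. Closing this gap is open, as is reducing the factor $D^2$ in the untuned bound.

Theorem 1 also uses the Markov property exactly. It would be useful to replace the separation by a quantity that tolerates nearly equivalent states and approximately Markov models.

Finally, PRO touches the model set only through online regression with the square loss. Any class of models that admits an efficient forecaster with small regret, together with an efficient substitute for the maximization in (2), would be a candidate for a polynomial-time version.
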